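# Dueling Bandits without Self-Duels: The Price of Showing Two Different Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual dueling bandit algorithms may compare an arm with itself, and their guarantees rely on this freedom. A user, however, has to be shown two different options. We determine what this requirement costs under Bradley–Terry–Luce preferences when regret is measured against the best two arms. For $d$-dimensional linear rewards and many arms, the minimax regret rises from $d\sqrt T$ to $\min\{d\sqrt{T/\kappa},(dT)^{2/3}\}$, up to factors polylogarithmic in $dT/\kappa$. Here $\kappa$ is the smallest slope of the link function. Weak and average regret also come into conflict, and we find the trade-off between them. Our upper bounds hold for neural tangent features in terms of an effective dimension. Finally, a rule that forbids near-duplicate pairs permits $\sqrt T$ regret exactly when being near-duplicates is an equivalence relation.

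## 1 Introduction

In a contextual dueling bandit, a learner shows two arms and observes which one is preferred. Verma et al. (2025) model the latent reward by a wide neural network and pair a greedy first arm with an exploratory second arm. One regret bound then covers both the mean reward of the pair (average regret) and the reward of its better member (weak regret). In an appendix they point out that the two arms may eventually coincide, and that such rounds carry no information.

These *self-duels* are hard to accept in applications, since a recommender or a language model cannot ask its user to choose between two copies of one answer. Forbidding them looks harmless, because it removes only uninformative comparisons and the benchmark can be lowered to the best two arms. We ask whether it is harmless.

It is not. Suppose one arm leads all others by a margin $G$. The learner must still find the runner-up. Duels against the leader are cheap, but the leader almost always wins, so their information is scaled by $\kappa\approx \mathrm e^{-G}$. Duels between candidates are informative, but each leaves out the leader. Recent work removes $1/\kappa$ from the leading term of the standard regret (Di et al., 2025; C. Zhang et al., 2026; Ben Yahmed et al., 2026). Without self-duels this is impossible.

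The table gives the minimax average regret for linear rewards with many arms and $T\gtrsim d^2$, up to polylogarithmic factors. The last three rows are our results.

| Requirement | Average regret |
|---|---|
| None | $d\sqrt T$ |
| Different arms | $\min\{d\sqrt{T/\kappa},\ (dT)^{2/3}\}$ |
| Different arms, weak regret kept at $\widetilde O(d\sqrt T)$ | $\min\{d\sqrt{T/\kappa},\ \sqrt d\,T^{3/4}\}$ |
| Arms from different clusters | $\min\{d\sqrt{T/\kappa},\ T\}$ |

The main difficulty is in the upper bounds. They must hold for arbitrarily small $\kappa$, so we cannot afford the additive powers of $1/\kappa$ in earlier analyses. We first bound the estimation error in a metric that needs no curvature assumption (Theorem 1). We then convert this into regret by comparing arms of similar estimated reward (Theorem 2), and prove a matching lower bound (Theorem 3). Section 4 treats general rules against similar pairs.

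## 2 Problem Setting

**Contextual dueling bandits with distinct arms.** Sets $\mathcal X_1,\dots,\mathcal X_T$ of context-arm pairs, called arms, are fixed in advance, with $2\le|\mathcal X_t|\le K$. In round $t$ the learner sees $\mathcal X_t$, selects $x_{t,1}\neq x_{t,2}$ from it, and observes $y_t\in\{0,1\}$.

**Stochastic preference model.** Given the past and the selected pair, $y_t=1$ with probability $\mu(f(x_{t,1})-f(x_{t,2}))$, where $\mu(u)=1/(1+\mathrm e^{-u})$. Let $f_t^{(1)}\ge f_t^{(2)}$ be the two largest rewards in round $t$.

**Assumption 1.** The learner knows features $\varphi(x)\in\mathbb R^p$ and numbers $B$, $S\ge1$ and $G\in[0,S]$ such that:

- $f(x)=\langle w_*,\varphi(x)\rangle$ with $\|w_*\|_2\le B$;
- rewards within a round differ by at most $S$;
- $f_t^{(1)}-f_t^{(2)}\le G$ for all $t$.

We write $\kappa=\dot\mu(G)$ and $\kappa_\mu=\dot\mu(S)$. The choice $G=S$ is always valid, and $S\le\log(1/\kappa_\mu)$. Verma et al. normalize $|f|\le1$ and track $\kappa_\mu$ separately. We keep $S$ explicit because rescaling $f$ changes the preferences.

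The first item covers their neural model. Take their initialization $\theta_0$ of a ReLU network of width $m$ and depth $L$, and their normalization of the inputs. Suppose the neural tangent kernel (NTK) matrix of the $n$ distinct inputs satisfies $\mathbf H\succeq\lambda_0I$, and $m\ge Cn^4L^6\log(n^2L/\delta)/\lambda_0^4$. Then, with probability at least $1-\delta$, the item holds for $\varphi(x)=g(x;\theta_0)/\sqrt m$ and $B=\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$ (W. Zhang et al., 2021, Lemma B.3). Here $g$ is the parameter gradient and $\mathbf h$ lists the rewards. In the neural case we condition on this event.

**Performance measure.** The expected average and weak regrets are

$$
R^a_T=\mathbb E\sum_{t=1}^T\frac{f_t^{(1)}+f_t^{(2)}-f(x_{t,1})-f(x_{t,2})}2,\qquad
R^w_T=\mathbb E\sum_{t=1}^T\Big(f_t^{(1)}-\max_i f(x_{t,i})\Big).
$$

Thus $R^a_T$ is the usual average regret minus the part that even a learner who knows $f$ must pay. The worse selected arm has reward at most $f_t^{(2)}$, so $R_T^w\le2R_T^a$. Throughout, $C$ and $c$ denote positive absolute constants.

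## 3 Dueling Bandits without Self-Duels

For a pair $e=(x,x')$, let $z_e=\varphi(x)-\varphi(x')$. For a distribution $\xi$ on pairs, let $\Sigma_\xi=\mathbb E_{e\sim\xi}z_ez_e^\top$. Fix $\lambda>0$ and define

$$
\gamma=\max_{\xi_1,\dots,\xi_T}\log\det\Big(I+\frac1\lambda\sum_t\Sigma_{\xi_t}\Big),\qquad
D_t=1+\max_{\xi_t}\log\det\Big(I+\frac T\lambda\Sigma_{\xi_t}\Big),
$$

where $\xi_t$ ranges over distributions on pairs from $\mathcal X_t$. The learner is given bounds

$$
\Gamma\ge1+\gamma+\lambda B^2,\qquad D\ge\frac1T\sum_tD_t,
$$

and we set $N=D\Gamma$. By concavity of $\log\det$, the choice $D=1+\gamma$ is valid.

### 3.1 Reward Function Estimation Using a Posterior Mean

Start from $P_1=\mathcal N(0,I/\lambda)$. In round $t$, let $w_t$ be the mean of $P_t$ and let $h_t(x)=\langle w_t,\varphi(x)\rangle$. We update $P_{t+1}\propto \mathrm e^{-\ell_t}P_t$ with one of two losses.

- In a **cut round**, some pair $e$ from $\mathcal X_t$ has $\langle w_t,z_e\rangle>S+1$. We set $z_t=z_e$ and $\ell_t(w)=\frac12(\langle w,z_t\rangle-S)_+^2$. The learner plays any pair and ignores the feedback.
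- Every other round is **regular**. The learner draws a pair from a distribution $\nu_t$. With $z_t$ its feature difference, $\ell_t(w)=-\frac12\log\mu((2y_t-1)\langle w,z_t\rangle)$.

We measure errors in the Fisher–Rao distance

$$
\rho(u,u')=\Big|\int_u^{u'}\sqrt{\dot\mu(s)}\,ds\Big|,\qquad \rho_t(e)=\rho\big(\langle w_*,z_e\rangle,\langle w_t,z_e\rangle\big).
$$

Put $\mathcal E_t=1$ in a cut round. In a regular round, put

$$
\mathcal E_t=\mathbb E_{e\sim\nu_t}\rho_t(e)^2+\frac\lambda T\|w_*-w_t\|_2^2 .
$$

### 3.2 Algorithm

Let $E$ be a set of pairs, $\Delta\ge0$ a cost on $E$ with minimum zero, and $\eta>0$. Define the log-determinant design (Foster et al., 2020)

$$
\mathrm{Design}(E,\Delta)\in\arg\max_{\xi\text{ on }E}\ \Big\{\log\det\Big(\frac\lambda TI+\Sigma_\xi\Big)-\eta\,\mathbb E_\xi\Delta\Big\}.
$$

> **Algorithm BAND-DB.** Parameters: $q\in(0,1]$ and $\eta=\sqrt{TD(q+\kappa)/\Gamma}$. In each regular round:
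>
> 1. Let $a$ and $b$ be the best and second-best arms under $h_t$. For $x\ne a$, put $\Delta(x)=h_t(b)-h_t(x)$.
> 2. Form the bands $\mathcal B_j=\{x\ne a:2j\le\Delta(x)<2j+2\}$ for $j\ge0$, discarding empty ones. Let $b_j$ maximize $h_t$ on $\mathcal B_j$.
> 3. Let $\xi_{\rm a}=\mathrm{Design}(\{(a,x):x\in\mathcal B_0\},\Delta)$.
> 4. Let $\xi_j=\mathrm{Design}(\text{distinct pairs in }\mathcal B_j,\,0)$. If $\mathcal B_j$ has one arm, use the point mass at $(a,b)$ instead.
> 5. Form a list containing the point mass at $(a,b)$ and, for each band with $j\ge1$, both $\xi_j$ and the point mass at $(b,b_j)$. Let $\bar\xi$ be its uniform mixture.
> 6. With $q_t=\min\{1/2,\ qD_t/D\}$, play from $\nu_t=(1-q_t)\,\xi_{\rm a}+\frac{q_t}2\,\xi_0+\frac{q_t}2\,\bar\xi$.

The component $\xi_{\rm a}$ keeps the greedy first arm of Verma et al. The component $\xi_0$ drops that arm to compare the candidates for second place directly. The component $\bar\xi$ tests whether the estimated ranking is roughly correct.

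### 3.3 Regret Analysis

We begin with the estimation error, which involves neither $\kappa$ nor $S$.

**Theorem 1.** However the distributions $\nu_t$ are chosen from the past, $\mathbb E\sum_{t=1}^T\mathcal E_t\le20\Gamma$.

**Theorem 2 (BAND-DB).** Under Assumption 1, for every $q$ with $\sqrt{SN/T}\le q\le1$,

$$
R_T^w\le CSqT,\qquad R_T^a\le C\Big(SqT+\sqrt{\frac{NT}{q+\kappa}}\Big).
$$

In particular, for $T\ge SN$, a suitable $q$ gives

$$
R_T^a\le C\min\Big\{\sqrt{NT/\kappa},\ (SN)^{1/3}T^{2/3}\Big\}+CS^{3/2}\sqrt{NT}.\tag{1}
$$

The effective dimension of Verma et al. is $\widetilde d=\log\det(I+\mathbf H'/\lambda)$, where $\mathbf H'$ sums $z_ez_e^\top$ over all pairs of all rounds. (Our $\lambda$ is their $\lambda/\kappa_\mu$.) Since $\gamma\le\widetilde d$, Theorem 2 holds in the neural model with $N=(1+\widetilde d)(1+\widetilde d+\lambda B^2)$.

For the lower bound, define the **linear class** by $p=d$, $\|\varphi(x)\|_2\le1$, $\|w_*\|_\infty\le S$, and the last two items of Assumption 1. Taking $\lambda=1/(dS^2)$ and $\iota=\log(1+4dS^2T)$, we may use $\Gamma=2+d\iota$ and $D=1+\min\{d,K\}\iota$.

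**Theorem 3.** Let $T\ge d\ge2$, $K\ge3$ and $1\le G\le S$. Put $k=\min\{d-1,\lfloor\log_2(K-1)\rfloor\}$ and $N_0=dk$. The linear class contains a finite family of instances with the following property. If a policy has $R_T^w\le W$ on all of them, then on one of them

$$
R_T^a\ge\frac T{64}\min\Big\{1,\sqrt{\frac{N_0}{\kappa T+W/G}}\Big\}.\tag{2}
$$

Moreover, every policy has, on one of them,

$$
R_T^a\ge c\min\Big\{T,\ \sqrt{N_0T/\kappa},\ (GN_0)^{1/3}T^{2/3}\Big\}.\tag{3}
$$

The two theorems match for many arms and for few arms. Below, $\widetilde\Theta$ hides powers of $S$ and $\iota$.

**Corollary 1.** In the setting of Theorem 3, let $T\ge SN$. Suppose either that $K>2^{d-1}$, so $N_0\asymp d^2$, or that $K$ is bounded, so $N_0\asymp d$. For every $W\in[CS^{3/2}\sqrt{NT},\infty]$, the minimax average regret on the linear class, among policies with worst-case weak regret at most $W$, is

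$$
\widetilde\Theta\left(T\sqrt{\frac{N_0}{\kappa T+\min\{W,\ N_0^{1/3}T^{2/3}\}}}\right).
$$

The two ends of the range of $W$ give the middle rows of the table. Three comments are in order.

First, when $G=S$ and $T\ge S^7N$, the last term of (1) is absorbed. Then (1) and (3) also agree in their power of $S$. The $T^{2/3}$ phase lasts until $T\approx N_0/(S^2\kappa^3)$.

Second, duplicating every arm restores self-duels and makes $G=0$. Bound (1) then becomes $O(S^{3/2}\sqrt{NT})$, so the slower rates are caused by distinctness alone.

Third, for $d=2$ the hard family has three fixed arms, and the proof uses only their rewards. Any three inputs with a nonsingular NTK matrix realize these rewards. The dependence on $T$ and $\kappa$ is therefore necessary in the neural model too.

### 3.4 Proof Sketch

**Theorem 1.** A random draw from $P_t$ has small cumulative Hellinger error. Since $P_t$ is log-concave, along any direction at least $1/\mathrm e$ of its mass lies beyond its mean, as seen from the truth. The mean therefore inherits the guarantee. This gives one score function by which to sort the arms.

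**Theorem 2.** Predicted gaps inside a band are small, so a large reward error there produces a large Fisher–Rao error. A band that has been placed too low is exposed by the duel $(b,b_j)$. Outside a small number of rounds, the best arm other than $a$ thus lies in $\mathcal B_0$. The algorithm learns about this band at rate $\kappa$ through $\xi_{\rm a}$ and at rate $q$ through $\xi_0$.

**Theorem 3.** We place a hypercube of arms at distance about $G$ below a known leader. Weak regret $W$ pays for only $O(W/G)$ duels without the leader, so the effective sample size is $\kappa T+W/G$.

Complete proofs are in Appendices A and B.

## 4 Further Implications: Forbidding Similar Arms

A system may also refuse to show two arms that are merely similar. Such a rule is a loopless graph on $\mathcal X_t$ whose edges are the permitted pairs. We assume it has no isolated vertices, and measure $R_T^a$ against the edge with the largest mean reward. Non-adjacency is an equivalence relation exactly when the graph is complete multipartite, that is, when the arms form clusters and a duel must use two clusters.

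**Theorem 4.**

(a) If every round's graph is complete multipartite, some policy has $R_T^a\le C(\sqrt{NT/\kappa_\mu}+S\Gamma)$. In the setting of Theorem 3 with $G=S$, there are such graphs on which every policy has worst-case regret at least $\frac1{64}\min\{T,\sqrt{N_0T/\kappa_\mu}\}$.

(b) Fix any graph that is not complete multipartite, and use it in every round. For every policy there are rewards of range at most $1$ with $R_T^a\ge T^{2/3}/64$. If the graph is disconnected, the bound is $T/2$.

Part (a) covers arbitrary rewards on a fixed graph by taking one-hot features. Hence the complete multipartite graphs are exactly those that admit $\widetilde O(\sqrt T)$ regret.

Removing duplicates by clustering is thus compatible with $\sqrt T$ regret, whereas a distance threshold can prevent learning altogether. For example, on the corners of a unit square, the threshold $1.2$ permits only the two diagonals.

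## 5 Related Work

**Contextual Dueling Bandits.** Saha (2021), Bengs et al. (2022) and Li et al. (2024) study linear rewards, for which the standard regret is at least of order $d\sqrt T$. Di et al. (2025) move $1/\kappa_\mu$ out of the leading term. For linear rewards, the general results of C. Zhang et al. (2026) and Ben Yahmed et al. (2026) give $\widetilde O(d\sqrt{ST}+d^2S^2/\kappa_\mu^2)$ and $\widetilde O(d\sqrt T+d^3/\kappa_\mu)$, respectively. Both explain their gain by the small reward gap of pairs near the optimal self-duel. Theorem 3 shows that the gain cannot survive without that pair.

**Distinct Arms.** The closest formulation is the top-$k$ regret of Saha and Gopalan (2019). They prove gap-dependent logarithmic bounds without contexts, with regret measured in the weights $\mathrm e^f$. Their asymptotic lower bound already grows with the weight of the best arm. Puech et al. (2026) require distinct arms in language model personalization and evaluate policies by the same excess regret as ours. We know of no earlier minimax rate in $(d,T,\kappa)$ for this regret, nor of its trade-off with weak regret. Di Castro et al. (2011) study best-arm identification with comparisons restricted to a graph.

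**Techniques.** Turning online Hellinger error into regret follows Foster et al. (2021). Theorem 1 combines tempered posteriors (T. Zhang, 2006), the Gaussian comparison of Kakade and Ng (2004), and Grünbaum's inequality. The lower bound uses standard hypercube and block constructions (Lattimore and Szepesvári, 2020; Chu et al., 2011). The split in Theorem 4 is an instance of local observability in partial monitoring (Bartók et al., 2014; Kirschner et al., 2020). The theorem identifies which graphs have this property and what it costs in $\kappa_\mu$.

## 6 Conclusion

Requiring two different arms changes the minimax regret of contextual dueling bandits. It brings link saturation back into the leading term and separates the goals of weak and average regret.

Several limitations remain. For intermediate $K$, our bounds differ by up to a factor $\sqrt{\min\{d,K\}/k}$. We do not claim that the dependence on $\widetilde d$ is optimal over the whole NTK ball. The guarantees are in expectation and use known $S$ and $G$. The algorithm uses tangent features at initialization and exact posterior means, and we have not evaluated it experimentally.

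## Appendix A: Theoretical Analysis for BAND-DB

### A.1 Proof of Theorem 1

We use two standard facts.

- The variational inequality: $\mathbb E_QF\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\mathrm e^F$.
- Grünbaum's inequality: a real random variable with a log-concave density falls on each side of its mean with probability at least $1/\mathrm e$ (Lovász and Vempala, 2007).

Each $\ell_t$ is a convex function of $\langle w,z_t\rangle$ with a 1-Lipschitz derivative. In particular, $P_t$ and its one-dimensional marginals are log-concave. Define

$$
L_t(w)=\sum_{s\le t}\big(\ell_s(w)-\ell_s(w_*)\big),\qquad Z_t=\mathbb E_{P_1}\mathrm e^{-L_t},\qquad M_t=\sum_{s\le t}z_sz_s^\top .
$$

**Total potential.** Smoothness gives $L_t(w)\le\langle\nabla L_t(w_*),w-w_*\rangle+\frac12\|w-w_*\|^2_{M_t}$. Take $Q=\mathcal N(w_*,(\lambda I+M_t)^{-1})$. The linear term has mean zero under $Q$, and the trace terms in $\mathbb E_QL_t$ and the Gaussian KL divergence cancel. On every sample path,

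$$
-\log Z_t\le\mathbb E_QL_t+\mathrm{KL}(Q\|P_1)\le\frac\lambda2B^2+\frac12\log\det(I+M_t/\lambda)\le\frac\Gamma2.\tag{4}
$$

**One round.** We have

$$
-\log(Z_t/Z_{t-1})\ge1-\mathbb E_{w\sim P_t}\mathrm e^{\ell_t(w_*)-\ell_t(w)}.\tag{5}
$$

In a cut round, $\ell_t(w_*)=0$ and $\ell_t\ge0$. Also $\ell_t(w)\ge1/2$ with probability at least $1/\mathrm e$. So the right side of (5) is at least $(1-\mathrm e^{-1/2})/\mathrm e\ge1/7$.

In a regular round, condition on the played pair $e$ and put $u_w=\langle w,z_e\rangle$. The function $\psi=\arcsin\sqrt\mu$ takes values in $(0,\pi/2)$ and satisfies $\psi'=\frac12\sqrt{\dot\mu}$. Hence

$$
\mathbb E_{y_t}\mathrm e^{\ell_t(w_*)-\ell_t(w)}=\sqrt{\mu(u_w)\mu(u_{w_*})}+\sqrt{\mu(-u_w)\mu(-u_{w_*})}=\cos\frac{\rho(u_{w_*},u_w)}2\le1-\frac{\rho(u_{w_*},u_w)^2}{\pi^2}.
$$

With $P_t$-probability at least $1/\mathrm e$, the mean $u_{w_t}$ lies between $u_{w_*}$ and $u_w$. In that event $\rho(u_{w_*},u_w)\ge\rho_t(e)$. So the right side of (5) has conditional mean at least $\rho_t(e)^2/28$.

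Summing over $t$ and using (4), the cut rounds and the $\rho_t^2$ terms contribute at most $14\Gamma$ to $\mathbb E\sum_t\mathcal E_t$.

**The norm term.** Let $J=\mathrm{KL}(P_{t+1}\|P_1)=-\mathbb E_{P_{t+1}}L_t-\log Z_t$, and let $Y=\mathbb E_{P_1}\mathrm e^{-2L_t}$. The variational inequality gives $-2\mathbb E_{P_{t+1}}L_t\le J+\log Y$. With (4), this yields $J\le\log Y+\Gamma$.

For fixed $w$, the quantity $\mathrm e^{-2L_t(w)}$ is a product of likelihood ratios and of factors at most one. Thus $\mathbb EY\le1$, and $\mathbb EJ\le\Gamma$ by Jensen's inequality.

The variational inequality with $F(w)=\lambda\langle w_{t+1},w\rangle$ gives $\frac\lambda2\|w_{t+1}\|^2\le J$. Therefore $\lambda\mathbb E\|w_*-w_t\|^2\le2\lambda B^2+4\Gamma\le6\Gamma$ for every $t$. The norm terms contribute at most $6\Gamma$ in total. ∎

### A.2 Guarantees for One Round

Fix a regular round. Write $v=w_*-w_t$, $\varepsilon=f-h_t$, and

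$$
\|v\|_\xi^2=\mathbb E_{e\sim\xi}\langle v,z_e\rangle^2+\frac\lambda T\|v\|_2^2 .
$$

The function $\dot\mu$ is even, decreases on $[0,\infty)$, and has a 1-Lipschitz logarithm. If the segment between $u$ and $u'$ meets $[-r,r]$, it contains a subsegment of length $\min\{1,|u-u'|\}$ inside $[-r-1,r+1]$. In that case

$$
\rho(u,u')^2\ge\dot\mu(r+1)\min\{1,(u-u')^2\}.\tag{6}
$$

Also, if $\xi$ has weight at least $\beta\in(0,1]$ in the mixture $\nu_t$, then

$$
\mathbb E_\xi\rho_t^2+\frac\lambda T\|v\|_2^2\le\mathcal E_t/\beta.\tag{7}
$$

**Lemma 1.** Let $\xi=\mathrm{Design}(E,\Delta)$. Then $\mathbb E_\xi\Delta\le D_t/\eta$. For all $e\in E$ and $\zeta\ge\eta$,

$$
|\langle v,z_e\rangle|\le\sqrt{D_t+\eta\Delta(e)}\;\|v\|_\xi\le\Delta(e)+\frac{D_t}\zeta+\frac\zeta4\|v\|_\xi^2 .
$$

*Proof.* Let $V=\frac\lambda TI+\Sigma_\xi$. First-order optimality in the direction of the point mass at $e$ gives

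$$
\|z_e\|_{V^{-1}}^2-\eta\Delta(e)\le\operatorname{tr}(V^{-1}\Sigma_\xi)-\eta\,\mathbb E_\xi\Delta .
$$

The trace is at most $D_t$, because $s/(1+s)\le\log(1+s)$. Choosing $e$ with $\Delta(e)=0$ proves the first claim. The others follow from Cauchy–Schwarz and the AM–GM inequality. ∎

Let $\omega_j=\max_{x,x'\in\mathcal B_j}|\varepsilon(x)-\varepsilon(x')|$. Call the round **sound** if:

1. $\omega_j\le1$ for all $j$;
2. $f(b_j)\le f(b)-1$ for all $j\ge1$;
3. $f(a)\ge f(b)-1$.

**Lemma 2.** If $q_t<1/2$, then

$$
\min\{1,\omega_0^2\}\le CD\mathcal E_t/q,\qquad \mathbf 1\{\text{the round is not sound}\}\le CSD\mathcal E_t/q .
$$

*Proof.* A band with one arm has $\omega_j=0$. For any other band, Lemma 1 gives $\omega_j^2\le D_t\|v\|_{\xi_j}^2$. Pairs $e$ in this band have predicted gap in $[-2,2]$, so (6) gives

$$
\frac{\langle v,z_e\rangle^2}{\max\{1,\omega_j^2\}}\le\min\{1,\langle v,z_e\rangle^2\}\le\frac{\rho_t(e)^2}{\dot\mu(3)}.
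$$

Dividing the bound on $\omega_j^2$ by $\max\{1,\omega_j^2\}$, we obtain

$$
\min\{1,\omega_j^2\}\le CD_t\Big(\mathbb E_{\xi_j}\rho_t^2+\frac\lambda T\|v\|_2^2\Big).
$$

The weight of $\xi_0$ is $q_t/2$. Since $\Delta\le S+1$, the list in step 5 has at most $S+2\le3S$ entries, each of weight at least $q_t/(6S)$. Now (7) and $D_t/q_t=D/q$ prove the first claim. They also prove the second claim when condition 1 fails.

If condition 2 fails, some pair $(b,b_j)$ has predicted gap at least $2$ and true gap below $1$. If condition 3 fails, $(a,b)$ has predicted gap at least $0$ and true gap below $-1$. In either case that pair has $\rho_t^2\ge\dot\mu(2)$. By (7) and $D_t\ge1$, we get $1\le CS\mathcal E_t/q_t\le CSD\mathcal E_t/q$. ∎

Let $f^\circ=\max_{x\ne a}f(x)$, and define

$$
U_t=(f^\circ-f(a))_+,\qquad V_t=\mathbb E_{(a,x)\sim\xi_{\rm a}}[f^\circ-f(x)].
$$

We have $f_t^{(1)}=f(a)+U_t$ and $f_t^{(2)}\le f^\circ$. A draw from $\xi_{\rm a}$ therefore has weak regret at most $U_t$ and expected average regret at most $(U_t+V_t)/2$.

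**Lemma 3.** In a sound round, for $\zeta\ge\eta\ge1$,

$$
U_t\le\frac{D_t}\zeta+C\zeta\mathcal E_t,\qquad V_t\le\frac{4D_t}\eta+\min\Big\{\omega_0,\ \frac{C\eta\mathcal E_t}\kappa\Big\}.
$$

*Proof.* For $x\in\mathcal B_j$ with $j\ge1$, soundness gives $f(x)\le f(b_j)+1\le f(b)$. So $f^\circ$ is attained at some $x^\circ\in\mathcal B_0$. For $x\in\mathcal B_0$,

$$
f^\circ-f(x)\le\Delta(x)+\omega_0\le3,\qquad f^\circ\le f(b)+1\le f(a)+2.\tag{8}
$$

With Lemma 1, this proves $V_t\le D_t/\eta+\omega_0$.

Let $g=(f(a)-f^\circ)_+$. Then $g\le G$, and $g=0$ whenever $U_t>0$. Put $\delta(x)=\varepsilon(x)-\varepsilon(a)$. For $x\in\mathcal B_0$, the pair $(a,x)$ has predicted gap at least $0$ and true gap at most $g+3$. The segment between the two gaps thus meets $[0,g+3]$. Since $\xi_{\rm a}$ has weight at least $1/2$, (6) and (7) give

$$
F:=\mathbb E_{\xi_{\rm a}}\min\{1,\delta(x)^2\}+\frac\lambda T\|v\|_2^2\le\frac{C\mathcal E_t}{\dot\mu(g)}.
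$$

It now suffices to prove $U_t\le D_t/\zeta+3\zeta F$ and $V_t\le4D_t/\eta+3\eta F$.

If $|\delta|>1$ throughout $\mathcal B_0$, then $F\ge1$, and both bounds follow from (8).

Otherwise $|\delta|\le2$ throughout $\mathcal B_0$, because $\omega_0\le1$. Then $\|v\|^2_{\xi_{\rm a}}\le4F$. By Lemma 1, $|\delta(x)|\le\Delta(x)+s(\zeta)$, where $s(\zeta)=D_t/\zeta+\zeta F$. Consequently

$$
f^\circ-f(a)\le-\Delta(x^\circ)+\delta(x^\circ)\le s(\zeta),
$$

$$
f^\circ-f(x)=\Delta(x)-\Delta(x^\circ)+\delta(x^\circ)-\delta(x)\le2\Delta(x)+2s(\eta).
$$

Averaging the second line over $\xi_{\rm a}$ finishes the proof. ∎

### A.3 Proof of Theorem 2

The hypothesis gives $qT\ge q^2T\ge SN\ge\Gamma$, so $\eta\ge1$. Also $\sum_tq_t\le qT$. We charge the maximal regret $S$ to four kinds of rounds:

- cut rounds, at most $20\Gamma$ in expectation;
- rounds with $q_t=1/2$, at most $2qT$;
- other rounds that are not sound, at most $CSN/q\le CqT$ in expectation, by Lemma 2 and Theorem 1;
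- regular rounds in which the component $\xi_{\rm a}$ is not used, at most $qT$ in expectation.

The total charge is at most $CSqT$ for each regret. It remains to sum $U_t$ and $V_t$ over sound rounds with $q_t<1/2$.

Lemma 3 with $\zeta=\sqrt{2TD/\Gamma}\ge\eta$ gives

$$
\mathbb E\sum U_t\le TD/\zeta+C\zeta\Gamma\le C\sqrt{NT}\le CqT.
$$

This proves the weak regret bound.

For $V_t$, note that $\sum_tD_t/\eta\le\sqrt{NT/(q+\kappa)}$. If $\kappa\ge q$, then

$$
\mathbb E\sum\eta\mathcal E_t/\kappa\le20\sqrt{NT(q+\kappa)}/\kappa\le40\sqrt{NT/(q+\kappa)}.
$$

If $\kappa<q$, then Lemma 2 and Cauchy–Schwarz give

$$
\mathbb E\sum\omega_0\le C\sqrt{D/q}\,\sqrt{T\Gamma}\le C\sqrt{NT/(q+\kappa)}.
$$

In both cases Lemma 3 gives the average regret bound.

For (1), put $q_0=\sqrt{SN/T}$ and take the better of $q=q_0$ and $q=\max\{q_0,(N/(S^2T))^{1/3}\}$. ∎

## Appendix B: Lower Bound and Minimax Rates

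The KL divergence between Bernoulli laws with logits $u,u'$ is a Bregman divergence of $\log(1+\mathrm e^u)$. By Taylor's theorem it is at most

$$
\tfrac12(u-u')^2\max_{s\text{ between }u,u'}\dot\mu(s).\tag{9}
$$

### B.1 Proof of Theorem 3

**Instances.** Let $n=\lfloor(d-1)/k\rfloor$, so that $nk\ge d/4$. Choose distinct coordinate vectors $\mathbf u_0$ and $\mathbf u_{j,i}$ for $j\le n$ and $i\le k$. The rounds cycle through $n$ blocks. Since per-round regrets are nonnegative, we consider only the first $T'=n\lfloor T/n\rfloor\ge T/2$ rounds.

A round of block $j$ offers a *leader* with feature $\mathbf u_0$. It also offers *followers* $x\in\{\pm1\}^k$ with features $k^{-1/2}\sum_ix_i\mathbf u_{j,i}$. For $\sigma\in\{\pm1\}^{n\times k}$, put

$$
w_\sigma=(G-\epsilon)\mathbf u_0+\frac\epsilon{\sqrt k}\sum_{j,i}\sigma_{j,i}\mathbf u_{j,i},\qquad
\epsilon=\frac14\min\Big\{1,\sqrt{\frac{nk^2}{\kappa T+W/G}}\Big\}.
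$$

The leader has reward $G-\epsilon$. Followers have rewards $\frac\epsilon k\sum_i\sigma_{j,i}x_i\in[-\epsilon,\epsilon]$. All these instances lie in the linear class.

**Information.** Let $n_j$ count the duels without the leader in block $j$. Each has weak regret at least $G-2\epsilon\ge G/2$, so $\sum_j\mathbb E_\sigma n_j\le2W/G$.

Flipping $\sigma_{j,i}$ affects only block $j$. In a duel with the leader, the logit changes by $2\epsilon/k$ and stays in $[G-1/2,G]$, where $\dot\mu\le2\kappa$. In a duel between followers, it changes by at most $4\epsilon/k$. By (9) and the chain rule, the KL divergence between the two laws of the history is at most

$$
\frac{\epsilon^2}{k^2}\Big(\frac{4\kappa T}n+2\,\mathbb E_\sigma n_j\Big).
$$

Its average over $(\sigma,j,i)$ is at most $4\epsilon^2(\kappa T+W/G)/(nk^2)\le1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

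**Regret.** Because the two arms differ, every played pair contains a follower. Let $x_t$ be the first one. The other arm is no better than the leader, so the average regret of a round in block $j$ is at least

$$
\frac{\epsilon-f(x_t)}2=\frac\epsilon k\,\#\{i:(x_t)_i\ne\sigma_{j,i}\}.
$$

For two sign vectors differing only at $(j,i)$, the two probabilities of a mismatch in that coordinate sum to at least one minus their total variation distance. Averaging over $\sigma$ gives regret at least $\epsilon T'/4\ge\epsilon T/8$. Since $nk^2\ge N_0/4$, this proves (2).

For (3), let $R$ be the policy's largest average regret on the linear class. We may take $W=2R$ in the construction. Using $\kappa T+2R/G\le\max\{2\kappa T,4R/G\}$ in (2) and solving for $R$ gives (3) on the linear class.

To obtain one family that serves all policies, also include the instances built for $W_1=2(GN_0)^{1/3}T^{2/3}$. A policy either has $R_T^w>W_1$ on one of these, and hence $R_T^a>W_1/2$, or satisfies (2) with $W_1$. Both alternatives imply (3). ∎

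### B.2 Proof of Corollary 1

In both cases $N_0\le N=\widetilde O(N_0)$, and $T,W\ge N_0$. The larger of (2) and (3) gives the lower bound.

For the upper bound, put $q_0=\sqrt{SN/T}$ and $q'=\min\{W/(CST),(N_0/T)^{1/3}\}$, with $C$ from Theorem 2. Use $q=q_0$ if $q'\le\kappa$, and $q=\max\{q_0,q'\}$ otherwise. Then $R_T^w\le W$. In the second case,

$$
q'T\le\sqrt{N_0T/q'}\le\sqrt{2N_0T/(q'+\kappa)}.
$$

In both cases Theorem 2 therefore gives $R_T^a=\widetilde O(\sqrt{N_0T/(q'+\kappa)})$, which is the stated rate. ∎

## Appendix C: Proof of Theorem 4

**Part (a).** Use the estimator of Section 3.1, playing any edge in cut rounds. For a function on arms, write its value on an edge for the sum over the two endpoints. In a regular round, let $e_0=\{a,b\}$ maximize $h_t(e)$ over edges, and put $\Delta(e)=h_t(e_0)-h_t(e)$. Play from $\nu_t=\mathrm{Design}(\text{all edges},\Delta)$ with $\eta=\sqrt{TD\kappa_\mu/\Gamma}$.

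All true and predicted gaps lie in $[-S-1,S+1]$, so $\|v\|^2_{\nu_t}\le \mathrm e\,\mathcal E_t/\kappa_\mu$. Lemma 1 then gives $|\langle v,z_e\rangle|\le\Delta(e)+s$ for every edge, where $s=D_t/\eta+\eta\mathcal E_t/\kappa_\mu$. We claim that every edge satisfies

$$
|\varepsilon(e)-\varepsilon(e_0)|\le\Delta(e)+4s.\tag{10}
$$

If $e$ meets $e_0$, say $e=\{a,y\}$, the left side is at most $|\varepsilon(y)-\varepsilon(a)|+|\varepsilon(a)-\varepsilon(b)|\le\Delta(e)+2s$.

If $e=\{x,y\}$ is disjoint from $e_0$, label its endpoints so that $e_1=\{a,y\}$ and $e_2=\{b,x\}$ are edges. This is possible: if $a,y$ or $b,x$ share a cluster, then both $\{a,x\}$ and $\{b,y\}$ are edges. Now $\Delta(e)=\Delta(e_1)+\Delta(e_2)$, and $\varepsilon(e)-\varepsilon(e_0)$ splits in the same way. The previous case, applied twice, proves (10).

By (10), $-2\Delta(e)-4s\le f(e)-f(e_0)\le4s$ for all edges. Playing $e$ thus has regret at most $\Delta(e)+4s$, whose mean under $\nu_t$ is at most $5s$. Summing with Theorem 1, and charging $S$ per cut round, gives the upper bound.

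For the lower bound, take the instances of Appendix B.1 with $G=S$ and $W=0$, and put all followers in one cluster. The best pair is unchanged. Every edge contains the leader, so every policy has zero weak regret and (2) applies.

**Part (b).** Since non-adjacency is not transitive, there is an edge $\{a,b\}$ and a third vertex $x$ adjacent to neither endpoint. Let $x'$ be a neighbor of $x$, so $x'\notin\{a,b\}$. With $\epsilon=T^{-1/3}/16$, define two instances by

$$
f_\pm(a)=f_\pm(b)=0,\qquad f_\pm(x)=\tfrac14\pm\epsilon,\qquad f_\pm(x')=-\tfrac14\pm\epsilon,
$$

and $f_\pm=-1/2$ elsewhere.

The edges $\{a,b\}$ and $\{x,x'\}$ have mean rewards $0$ and $\pm\epsilon$. Each has the same feedback law in both instances. Every other edge has mean reward at most $(-1/4+\epsilon)/2$, and hence regret at least $3/32\ge\epsilon$. By (9), each play of such an edge contributes at most $\epsilon^2/2$ to the KL divergence.

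Let $R$ be the larger of the two expected regrets. We may assume $R\le T^{2/3}$. The KL divergence between the histories is then at most $\frac{32}3R\cdot\frac{\epsilon^2}2<\frac12$, so their total variation distance is at most $1/2$. Under $f_+$, each round that avoids $\{x,x'\}$ costs at least $\epsilon$. Under $f_-$, each round that plays it costs $\epsilon$. Hence $2R\ge\epsilon T/2$, which gives $R\ge T^{2/3}/64$.

If the graph is disconnected, give one component the constant reward $\pm1$ and all other vertices reward $0$. The feedback has the same law in both instances, and the two regrets of any edge sum to $1$. One instance therefore has regret at least $T/2$. ∎
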